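# A Shorter Proof for Resource-Aware Distributed Greedy: One Exchange per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shorter proof of Xu and Tzoumas's guarantee for the *Resource-Aware distributed Greedy* algorithm (RAG). The guarantee says that, on any directed network, RAG attains at least $\frac12(\mathrm{OPT}-\sum_i \mathrm{coin}_i)$, where $\mathrm{coin}_i$ measures the overlap between agent $i$ and the agents it cannot hear. The original proof expands the value of the union of an optimal solution and RAG's solution. We instead turn the first solution into the second, one agent at a time, using a device known from $k$-submodular maximization. Four inequalities bound the cost of one exchange, and adding these costs gives the theorem. The proof evaluates the objective only on feasible sets. Sharpening its first step recovers the later, curvature-dependent guarantee.

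## I. Introduction

Robots that share a sensing task can waste effort by duplicating one another's work. Two examples are:

- *Coverage:* two cameras photograph the same region.
- *Tracking:* two vehicles follow the same target.

Avoiding this waste amounts to solving

$$\max_{s_i\in\mathcal V_i,\ i\in\mathcal N}\ f(\{s_i\}_{i\in\mathcal N}), \tag{1}$$

where $\mathcal N$ is the team, $\mathcal V_i$ holds the actions of agent $i$, and $f$ has diminishing returns.

Xu and Tzoumas [1] proposed RAG for the case where each agent hears only from its neighbors. Their main theorem bounds what this restriction costs. This paper proves that theorem with less machinery.

**Related Work.** The proof in [1] joins two arguments. The first, from Fisher, Nemhauser, and Wolsey [2], bounds the optimum by the value of the union of the optimal and greedy solutions. The second, from Corah and Michael [3], uses 2nd-order submodularity to bound the effect of ignored decisions. The journal version [4] refines the guarantee using curvature [5]. A recent online counterpart [6] again begins its proof with the union. For agents that see all earlier decisions, Gharesifard and Smith [7] prove the factor $1/2$ by induction.

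Our argument is closest to Ward and Živný's analysis of deterministic greedy for $k$-submodular functions [8, Theorem 15]. It uses intermediate solutions that mix greedy and optimal choices. Such solutions also appear in Buchbinder et al. [9] and Iwata et al. [10]. Matsuoka and Ohsaka [11] obtain curvature bounds in the $k$-submodular setting. These works concern centralized algorithms.

**Contributions.** We take the intermediate solutions from [8]–[10] and the use of 2nd-order submodularity from [1], [3]. Our contribution is to combine them.

**1. Shorter Proof.** We prove the full theorem of [1] from a bound on a single exchange (Section IV-B). The union of the two solutions is never formed.

**2. Wider Reach.** The same argument gives the curvature bound of [4] (Section IV-C). It also covers objectives that are defined only on feasible sets (Remark 4).

## II. Distributed Submodular Maximization: The Setting

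The setting is that of [1], with the following notation:

- $\mathcal N$ is a set of $n$ agents, linked by a fixed directed network that need not be connected.
- $\mathcal N_i^-\subseteq\mathcal N\setminus\{i\}$ is the set of *in-neighbors* of $i$, the agents that $i$ hears.
- $\mathcal N_i^c\triangleq\mathcal N\setminus(\mathcal N_i^-\cup\{i\})$ is the set of *non-neighbors* of $i$.
- $\mathcal V_i$ is the finite, nonempty action set of $i$. Actions carry their owner's label, and $\mathcal V$ is the disjoint union of the $\mathcal V_i$.
- $f(s)\triangleq f(\{s\})$ and $f(s\mid X)\triangleq f(X\cup\{s\})-f(X)$, for $f:2^{\mathcal V}\to\mathbb R$.

**Definition 1** (Normalized, Non-Decreasing, Submodular [2]). The function $f$ has these three properties if, respectively, $f(\emptyset)=0$, $f(X)\le f(Y)$, and $f(s\mid X)\ge f(s\mid Y)$, for all $X\subseteq Y\subseteq\mathcal V$ and $s\in\mathcal V$.

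**Definition 2** (2nd-Order Submodular [1], [12]). The function $f$ is *2nd-order submodular* if

$$f(s\mid Z)-f(s\mid X\cup Z)\ \ge\ f(s\mid Y\cup Z)-f(s\mid X\cup Y\cup Z) \tag{2}$$

for all disjoint $X,Y,Z\subseteq\mathcal V$ and all $s\in\mathcal V$.

Weighted coverage functions satisfy both definitions. For them, the left side of (2) is the weight covered by both $s$ and $X$ but not by $Z$, and enlarging $Z$ cannot increase it.

**Problem 1.** Solve (1) for an $f$ satisfying Definitions 1 and 2, when each agent receives messages only from and about its in-neighbors.

## III. The RAG Algorithm of Xu and Tzoumas

RAG [1, Algorithm 1] runs in synchronous iterations. In each iteration, every agent that is undecided at its start does the following:

1. It finds a candidate action of largest marginal gain, given the actions its in-neighbors selected in earlier iterations.
2. It compares this gain with the gains of its undecided in-neighbors.
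3. If it ranks first, it selects the candidate and announces it. Otherwise it waits.

Equal gains of different agents are ranked by a common priority order. Ties among one agent's own actions are broken arbitrarily. The top-ranked undecided agent always selects, so RAG ends within $n$ iterations. We write $a_i\in\mathcal V_i$ for the action that agent $i$ selects.

**Proposition 1** (Selection Order). *Number the agents $1,\dots,n$ by the iteration in which they select, and within an iteration by rank, highest first. Then $a_i$ maximizes $f(\,\cdot\mid P_i)$ over $\mathcal V_i$, where*

$$P_i\triangleq\{a_j: j\in\mathcal N_i^-,\ j<i\}.$$

*Proof.* An in-neighbor that selects in the same iteration as $i$ ranks below $i$, and so is numbered after $i$. Hence $P_i$ is exactly the set that $i$ uses in step 1 when it selects. ∎

**Remark 1** (Ties). The comparison in [1] is written as an $\arg\max$ with a single winner, and the common priority makes this precise. Some such rule is necessary. Suppose three fully connected agents each choose between one shared and one private target, all of unit value. If tied agents could select together, all three might take the shared target and obtain only a third of the optimum.

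**Remark 2** (Simultaneous Selections). The proof in [1] numbers simultaneous selections at random. On directed networks, numbering by rank is needed. Take targets $p,q,r$ of weights $2,1,2$. Agent $u$ can cover $\{p,q\}$ or $\{r\}$, agent $v$ can cover only $\{p\}$, and the only channel is from $v$ to $u$. Both select in the first iteration, but $u$'s choice $\{p,q\}$ is not greedy given $\{p\}$. Thus $v$ must not be numbered first. The statement of the theorem is unaffected.

## IV. Approximation Guarantee of RAG: An Exchange Perspective

We number the agents as in Proposition 1 and write:

- $O=\{o_1,\dots,o_n\}$, with $o_i\in\mathcal V_i$, for an optimal solution of (1);
- $A_i\triangleq\{a_1,\dots,a_i\}$, so that $A_0=\emptyset$ and $A\triangleq A_n$ is RAG's output;
- $Q_i\triangleq\{a_j:j\in\mathcal N_i^c\}$ for the actions of the non-neighbors of $i$.

### A. Centralization of Information

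**Definition 3** (COIN [1]). The *centralization of information among non-neighbors* of agent $i$ is

$$\mathrm{coin}_i\triangleq\max_{s_i\in\mathcal V_i}\ \max_{s_j\in\mathcal V_j,\ j\in\mathcal N_i^c}\Big[f(s_i)-f\big(s_i\mid\{s_j\}_{j\in\mathcal N_i^c}\big)\Big]. \tag{3}$$

### B. The Guarantee and Its Proof

**Theorem 1** (Xu and Tzoumas [1, Theorem 1]). *For every instance of Problem 1, RAG selects one action $a_i\in\mathcal V_i$ per agent, and*

$$f(A)\ \ge\ \frac12\Big[f(O)-\sum_{i\in\mathcal N}\mathrm{coin}_i\Big]. \tag{4}$$

*Proof.* Let $H_i\triangleq\{a_1,\dots,a_i,o_{i+1},\dots,o_n\}$, so that $H_0=O$ and $H_n=A$. For each agent $i$,

$$
\begin{align}
f(H_{i-1})-f(H_i)&\le f(o_i\mid P_i) \tag{5}\\
&\le f(a_i\mid P_i) \tag{6}\\
&\le f(a_i\mid P_i\cup Q_i)+\mathrm{coin}_i \tag{7}\\
&\le f(A_i)-f(A_{i-1})+\mathrm{coin}_i. \tag{8}
\end{align}
$$

The steps hold for these reasons:

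- (5): Deleting $o_i$ from $H_{i-1}$ leaves a superset of $P_i$, so by submodularity it loses at most $f(o_i\mid P_i)$. Inserting $a_i$ loses nothing, by monotonicity.
- (6): This is the greedy choice (Proposition 1).
- (7): Apply (2) with $s=a_i$ and $(X,Y,Z)=(Q_i,P_i,\emptyset)$. Its left side is at most $\mathrm{coin}_i$.
- (8): Every earlier agent is an in-neighbor or a non-neighbor, so $A_{i-1}\subseteq P_i\cup Q_i$. Apply submodularity.

Summing over $i$ gives $f(O)-f(A)\le f(A)+\sum_i\mathrm{coin}_i$, which is (4). ∎

The labels on actions are only a convenience. If agents share unlabeled actions, $P_i$ and $Q_i$ may meet. Then (7) follows from $f(a_i\mid P_i)\le f(a_i\mid P_i\setminus Q_i)$ and (2) with $Y=P_i\setminus Q_i$.

**Remark 3** (vs. Earlier Proofs). The proof in [1] has nine displayed steps. It enlarges $O$ to $O\cup A$ and expands $f(O\cup A)$ into marginal gains. It later adds and subtracts an expansion of $f(A)$ to produce the factor $2$, and then splits the conditioning sets in the remainder.

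The proof above has no union and no remainder to rearrange. It concerns a single agent until its last sentence, where both sides telescope. The factor $2$ appears because the sequences $H_i$ and $A_i$ both end at $A$.

Since the original is already short, the saving in length is moderate, and both proofs invoke the same properties of $f$. The new proof needs them on fewer sets, as the next remark shows. This step-by-step comparison is with [1]; we have not made one with the appendix of [4].

**Remark 4** (Feasible Sets Suffice). Call a set *feasible* if it contains at most one action per agent. RAG, Definition 3, and our proof evaluate $f$ only on feasible sets. Theorem 1 therefore holds when $f$ is defined only on those sets and satisfies Definitions 1 and 2 within each of them.

This hypothesis is strictly weaker. Let $\mathcal V_1=\{u,u'\}$ and $\mathcal V_2=\{v,v'\}$. Set $f(\emptyset)=0$, $f(\{u',v'\})=2$, and $f=1$ on every other feasible set. Within each feasible set, $f$ is a coverage function. However,

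$$f(v\mid\{u\})=f(v'\mid\{u\})=f(u'\mid\{v\})=0.$$

A non-decreasing submodular extension would thus have $f(\mathcal V)=1<f(\{u',v'\})$, which is impossible. So the argument through $O\cup A$ does not apply here. Related obstacles to extension are known for bisubmodular functions [13].

### C. The Curvature Refinement

Step (5) discards the value regained by inserting $a_i$. Keeping it gives the bound of [4]. For $f\not\equiv0$, define the curvature [5] and the realized overlap by

$$\kappa\triangleq1-\min_{s:\,f(s)>0}\frac{f(s\mid\mathcal V\setminus\{s\})}{f(s)}\in[0,1],\qquad c_i\triangleq f(a_i)-f(a_i\mid Q_i)\le\mathrm{coin}_i.$$

**Theorem 2** (Xu, Garimella, and Tzoumas [4, Theorem 1]). *For every instance of Problem 1 with $f\not\equiv0$,*

$$f(A)\ \ge\ \frac1{1+\kappa}\Big[f(O)-\kappa\sum_{i\in\mathcal N}c_i\Big].$$

*Proof.* As in (5)–(6), deleting $o_i$ from $H_{i-1}$ loses at most $f(a_i\mid P_i)$. By submodularity and the definition of $\kappa$, inserting $a_i$ regains at least

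$$f(a_i\mid\mathcal V\setminus\{a_i\})\ \ge\ (1-\kappa)f(a_i)\ \ge\ (1-\kappa)f(a_i\mid P_i).$$

Steps (7)–(8) hold with $c_i$ in place of $\mathrm{coin}_i$, because $c_i$ is exactly the left side of (2) used there. Hence

$$f(H_{i-1})-f(H_i)\ \le\ \kappa f(a_i\mid P_i)\ \le\ \kappa\big[f(A_i)-f(A_{i-1})+c_i\big].$$

Summing over $i$ gives the claim. ∎

### D. Limits of the Guarantee

In both examples below, agents with smaller numbers have priority.

**Remark 5** (Tightness). Take $n\ge2$ and unit targets $x,y_1,\dots,y_{n-1}$. Each agent $i<n$ can cover $x$ or $y_i$, and agent $n$ can cover only $x$. Agents $1$ and $n$ hear everyone, and the others hear no one.

RAG may send every agent to $x$. Then $f(A)=1$, $f(O)=n$, and $\sum_i\mathrm{coin}_i=n-2$. So (4) holds with equality, and therefore so does each of (5)–(8).

**Remark 6** (2nd-Order Submodularity Cannot Be Dropped). Let $x,y,z_1,z_2,z_3$ be a basis of $\mathbb R^5$. Let $f$ be the dimension of the span, which satisfies Definition 1. Give five agents the action sets

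$$\{x,z_1\},\quad\{y,z_2\},\quad\{x+y,z_3\},\quad\{x\},\quad\{y\}.$$

Link all pairs in both directions, except agents $1$ and $3$. Each action of agent $1$ is linearly independent of each action of agent $3$, so every $\mathrm{coin}_i$ is zero.

RAG may select $x,\ y,\ x+y,\ x,\ y$ in that order, since agent $3$ knows only $y$ when it decides. Then $f(A)=2<5/2=f(O)/2$, and (4) fails.

## V. Conclusion

**Summary.** Replacing an agent's optimal action by its RAG action costs at most that agent's contribution to RAG's value, plus its $\mathrm{coin}$. Adding these costs proves the guarantee of [1] using only feasible sets. Counting the value that each replacement regains proves the refinement of [4].

**Future Work.** The same exchange may shorten the analysis of online variants such as [6]. We have not carried this out.
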